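\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{{\sf N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\lv}{\operatorname{lev}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}

\title{Spikes or Shared Neurons: A Structure Theorem for\\ Non-Linear Feature Learning in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One large gradient step lets a two-layer network learn polynomial features of high degree, although no neuron moves appreciably. The features are carried by a diverging spike in the spectrum of the weights. We show that, above a specific degree, large weight norms are the only alternative to storing features in individual neurons. Consider any two networks with $D$ hidden layers, smooth activations, Gaussian inputs and bounded spectral norms. We prove that if their outputs are correlated above degree $2^D$, then some neuron of one network is correlated with some neuron of the other. The bound depends neither on the input dimension $d$ nor on the widths, and nothing is assumed about how the weights were obtained. Hence any norm-bounded training procedure that beats the best polynomial of degree $2^D$ produces neurons that recur across independent runs. The threshold $2^D$ is sharp. More precisely, at polynomial width and neuron overlaps $O(d^{-\gamma})$, $0<\gamma\le1/2$, the largest degree that two networks can share is exactly $2^{\min\{D,\lfloor 1/(2\gamma)\rfloor\}}$. When the norms may grow, we determine at every depth the largest degree attainable along a given direction. For one hidden layer this recovers the thresholds of the one-step analysis as limits on all networks.
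\end{abstract}

\section{Introduction}

When the input dimension, the width and the sample size $n$ are proportional, a two-layer network with a random first layer learns only the linear part of its target \cite{HL23}. A line of work starting with \cite{Ba22,DLS22} asks how training removes this barrier. Moniri, Lee, Hassani and Dobriban \cite{MLHD23} take one gradient step of size $\eta\asymp n^\alpha$, and find polynomial features up to degree $\ell$ when $\frac{\ell-1}{2\ell}<\alpha<\frac{\ell}{2\ell+2}$. In this regime each neuron moves by only about $n^{\alpha-1/2}$. No neuron comes to resemble the target, and two independently initialized networks have no neuron in common. The features are stored collectively, and they show up as a singular value of order $n^\alpha$, a \emph{spike}, in the weight matrix.

A second mechanism is familiar from teacher--student models and from empirical work. Individual neurons specialize, and some of the same neurons are found again when training is repeated \cite{Li16,DGES23,Gur24,ZBG26}.

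Both mechanisms have been derived for particular algorithms and targets. Such results do not say whether the spike is needed or is a by-product of the large step. They also leave open that a better optimizer, or a deeper network, could spread a non-linear feature over many neurons and leave no mark on the spectrum. We therefore ask:
\begin{quote}
\textit{Which features can a network acquire with neither a spike nor a reproducible neuron? How does the answer depend on depth? Do the thresholds $\frac{\ell-1}{2\ell}$ belong to gradient descent, or to the network itself?}
\end{quote}

\paragraph{Main Contributions.}
We answer these questions with inequalities that hold for arbitrary weights, and hence for every optimizer, sample size and training time.
\begin{itemize}
\item We prove that two norm-bounded networks with $D$ hidden layers whose outputs are correlated above degree $2^D$ must share a neuron (Theorem~\ref{thm:main}). Any fixed positive correlation suffices. There is no genericity, incoherence or minimality assumption, and the result is uniform in the dimension and the widths.

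\item We find the exact relation between neuron overlap and shared degree. The degree doubles each time the overlap passes one of the values $d^{-1/(2r)}$, $r=1,\dots,D$ (Theorems~\ref{thm:quant} and~\ref{thm:sharp}). The extremal functions are iterated quadratic forms.

\item We deduce that a norm-bounded procedure that beats degree $2^D$ produces recurring neurons, and that a norm-bounded student of any fixed depth must specialize to go beyond the quadratic part of a two-layer teacher (Corollary~\ref{cor:learn}). If training moves every neuron by $o(1)$, then beating degree $2^D$ requires diverging norms, whatever the target (Corollary~\ref{cor:small}).

\item For growing norms, we determine at every depth the largest degree that a network can represent along a direction to which no neuron is very sensitive (Theorem~\ref{thm:stair}). With one hidden layer the thresholds are those of \cite{MLHD23}. With more layers the same budget gives an exponentially larger degree.
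\end{itemize}

\subsection{Related Works}

\paragraph{Feature learning with large steps.}
The analysis of \cite{MLHD23} has been extended to $\alpha=1/2$ \cite{Cui24,DPC24}, to a second step \cite{MH26}, and to anisotropic inputs \cite{YMS26}. The last paper also shows that the expansion of the feature matrix in \cite{MLHD23} needs additional lower-degree terms, while the step-size windows are unchanged. Our proofs do not use this expansion. These works describe what one or two specified updates produce in one hidden layer. We prove converses that apply to all weights at any fixed depth.

\paragraph{Identifiability.}
Under non-degeneracy conditions, two networks that compute exactly the same function agree up to symmetries \cite{Sus92,Fef94,VB22}. Stable recovery and student specialization have been studied under assumptions on the teacher and small error \cite{FFKR23,Tia20}. Closest in aim is the work of Yamins and Nayebi \cite{YN26}, who show that affine alignment of minimal networks forces alignment of their neurons. Their approximate version has a constant obtained by compactness for a fixed family of networks. Our conclusion is weaker than full identification, but it needs only a weak correlation of the outputs and survives as the dimension and widths diverge. We are not aware of an earlier result of this kind for deep networks.

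\paragraph{The special role of degree two.}
A quadratic form has many decompositions into squares, whereas tensors of higher order are more rigid. This underlies independent component analysis \cite{Com94}. Statistical physics analyses of wide teacher--student models likewise find a phase in which a shallow student knows only the linear and quadratic parts of the teacher, followed by specialization \cite{BCN25,ZBG26}. Corollary~\ref{cor:learn} shows that this restriction applies to every norm-bounded teacher and student. Our extremal examples resemble the hierarchical targets of \cite{DPZK25}.

\paragraph{Techniques.}
We bound a sum indexed by a graph by writing it as a product of operators, following an idea of Mingo and Speicher \cite{MS12}. This shows that the sums we meet are bounded. The new steps show that they are \emph{small} when neuron overlaps are small (Lemmas~\ref{lem:key} and~\ref{lem:conseq}). Our constructions use the classical approximation of monomials by finite differences of the activation \cite{Pin99}.

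\section{Preliminaries}

{\bf Notation.}
We write $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the operator norm of a linear map, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. Throughout, $x,z\sim\normal(0,I_d)$ are independent, and
\[
x_t=tx+\sqrt{1-t^2}\,z,\qquad t\in[0,1].
\]
The spaces $L^q$ refer to the Gaussian measure. We let $P_p$ be the orthogonal projection in $L^2$ onto the Hermite polynomials of total degree $p$, and $P_{>K}=\sum_{p>K}P_p$. Thus $\|P_{>K}f_\star\|_{L^2}^2$ is the test error of the best polynomial of degree $K$ for a target $f_\star$. The notation $\tilde O$ hides logarithmic factors.

\subsection{Problem Setting}

A \emph{network of depth at most $D$} has a finite set $I$ of neurons, each with a level $\lv(i)\in[D]$. Its pre-activations $h(x)\in\R^I$ and its output are
\begin{equation}\label{eq:net}
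h(x)=Vx+W\sigma(h(x))+b,\qquad f(x)=a^\top\sigma(h(x)),
\end{equation}
where $W_{ji}=0$ unless $\lv(i)<\lv(j)$. Depth counts hidden layers, so a two-layer network has depth one. Convolutions and skip connections are allowed. A \emph{layered} network is the special case
\[
\varphi^0=x,\qquad h^l=W_l\varphi^{l-1}+b_l,\qquad \varphi^l=\sigma(h^l),\qquad f=a^\top\varphi^D,
\]
for which $\max\{\|V\|,\|W\|\}=\max_l\|W_l\|$.

We compare two networks on the same input space, and mark the objects of the second with a tilde. Their architectures and activations may differ. Their \emph{agreement above degree $K$} and their \emph{neuron overlap} are
\begin{equation}\label{eq:def}
\cA_K=\bigl|\langle P_{>K}f,P_{>K}\tilde f\rangle_{L^2}\bigr|,\qquad
\rho=\max_{i\in I,\ j\in\tilde I}\ \sup_{t\in[0,1]}\bigl|\Cov\bigl(h_i(x),\tilde h_j(x_t)\bigr)\bigr| .
\end{equation}
The overlap is large when two individual neurons, one from each network, respond in a correlated way to an input and a noisy copy of it. If either neuron has level one, the covariance is linear in $t$, and the supremum is the absolute covariance on a common input. For two neurons of level one it is the absolute inner product of their weight vectors.

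\subsection{Conditions}

\begin{condition}[Activations]\label{cond:act}
The activations $\sigma,\tilde\sigma$ are smooth, and each of their derivatives of positive order is bounded.
\end{condition}

This holds for tanh, the sigmoid, softplus, GELU and SiLU.

\begin{condition}[Depth and norms]\label{cond:norm}
Each network has depth at most $D$ and satisfies $\|V\|,\|W\|,\|a\|\le s$, where $s\ge2$. The biases are arbitrary.
\end{condition}

At a standard random initialization with widths proportional to $d$, the weight matrices have norm $O(1)$ with high probability. A ridge readout with a fixed penalty, as in \cite{MLHD23}, also has norm $O(1)$. If the Frobenius norms keep their initial order, the condition can then fail for every fixed $s$ only through outlying singular values. It is our formal version of ``no diverging spike''.

\section{Analysis of Neuron Overlaps}

Our main result says that, without large norms, agreement in high degree is impossible unless individual neurons agree.

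\begin{theorem}[Shared neurons]\label{thm:main}
For every $\ep>0$ there is $\rho_0>0$, depending only on $\ep,s,D,\sigma,\tilde\sigma$, with the following property. If two networks satisfy Conditions~\ref{cond:act} and~\ref{cond:norm}, and one of them has depth at most $r\in[D]$, then
\[
\cA_{2^r}\ge\ep\quad\Longrightarrow\quad\rho\ge\rho_0 .
\]
\end{theorem}

The constant $\rho_0$ does not depend on $d$ or on the numbers of neurons. For comparison, independent random networks of width proportional to $d$ have overlap $d^{-1/2+o(1)}$. The pre-activations have bounded variance, so the two neurons also have a correlation coefficient bounded away from zero. The noise in \eqref{eq:def} can be made as small as one likes: for any $t_0<1$, the theorem remains true with the supremum over $t\in[t_0,1]$, with $\rho_0$ depending also on $t_0$.

The next result gives rates, and lets the norms grow.

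\begin{theorem}[Overlap and degree]\label{thm:quant}
Let two networks satisfy Conditions~\ref{cond:act} and~\ref{cond:norm}. Put $N=\max\{3,|I|,|\tilde I|\}$ and $d_0=\min\{\rank V,\rank\tilde V\}\le d$. For every integer $r\ge0$ and every $\theta\in(0,1)$,
\begin{equation}\label{eq:quant}
\cA_{2^r}\le C(s\log N)^C\Bigl(\rho^{\theta}+\sqrt{d_0}\,\rho^{\theta(r+1)}\Bigr),
\end{equation}
where $C$ depends only on $r,\theta,D,\sigma,\tilde\sigma$. If one of the networks has depth at most $r$, the second term can be omitted.
\end{theorem}

Suppose that $N$ is polynomial in $d$ and $\rho=O(d^{-\gamma})$ with $0<\gamma\le1/2$. Taking $\theta$ close to one shows that agreement above degree
\begin{equation}\label{eq:degree}
2^{\min\{D,\ \lfloor1/(2\gamma)\rfloor\}}
\end{equation}
vanishes unless $s$ grows like a power of $d$. In particular, for $\gamma>1/4$, norm-bounded networks of any fixed depth share only a quadratic polynomial. The case $r=0$ concerns single-index and multi-index teachers, for which $d_0$ is bounded. There, only the linear part can be shared.

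The degree in \eqref{eq:degree} is attained.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\sigma=\tilde\sigma$ satisfy Condition~\ref{cond:act} and not be affine. For every $r\ge1$ there are constants $s,C$ such that the following holds whenever $d=m^r$ and $m\in\{4,4^2,\dots\}$. There are two layered networks of depth $r$, with norms at most $s$ and at most $4d$ neurons each, for which
\[
\rho\le Cd^{-1/(2r)}\qquad\text{and}\qquad\cA_K\ge1/4\quad\text{for all }0\le K<2^r .
\]
\end{theorem}

Thus the degree $2^r$ in Theorem~\ref{thm:main} cannot be lowered. Each layer in the construction computes sums of squares. These are unchanged by a rotation of the neurons, so the two networks can use unrelated bases.

For one hidden layer the inequality behind Theorem~\ref{thm:main} is elementary, and it also covers ReLU.

\begin{proposition}\label{prop:two}
Let both networks have depth one and $1$-Lipschitz activations. Let $\kappa$ be the largest absolute cosine between a non-zero row of $V$ and a non-zero row of $\tilde V$. Then, for $K\ge2$,
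\[
\cA_K\le\|a\|\,\|V\|\,\|\tilde a\|\,\|\tilde V\|\,\kappa^{K-1}.
\]
\end{proposition}

The proof expands each neuron in Hermite polynomials of its own pre-activation. This fails in deeper layers, where arbitrary weights give pre-activations that are far from jointly Gaussian.

\paragraph{Proof Idea.}
The quantity $\cA_K$ is controlled by the inner product of the derivatives of $f$ and $\tilde f$ of order $K+1$. By the chain rule, this is a sum over pairs of trees joined at their leaves. We resum the subtrees common to both trees into matrices of neuron overlaps. If at least three leaves remain, one of these matrices can be made to act by \emph{entrywise multiplication}. It then contributes its largest entry in place of its operator norm. Otherwise the term is an entrywise product of two overlap matrices, and we continue with the factor of higher order, one level down. Each such step at most halves the order, which produces the threshold $2^r$.

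The overlaps that arise depend on the input. The same tree argument bounds their gradients by overlaps at lower levels, so by induction they concentrate. The logarithmic Sobolev inequality replaces the union bound over neurons and removes the dependence on width.

\section{Learning Higher-Degree Features}

\subsection{Consequences for Training}

A \emph{training procedure} is any probability distribution over networks. It may depend on the target in any way, and its randomness includes the initialization and the data.

\begin{corollary}\label{cor:learn}
Assume Conditions~\ref{cond:act} and~\ref{cond:norm} for all networks below. For every $\ep>0$ there is $c>0$, depending only on $\ep,s,D$ and the activations, such that the following hold.
\begin{enumerate}
\item[(a)] Let the target $f_\star$ be a network of depth at most $r\in[D]$. Every student with $\|f-f_\star\|_{L^2}^2\le\|P_{>2^r}f_\star\|_{L^2}^2-\ep$ has neuron overlap at least $c$ with the teacher.
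\item[(b)] Let $f_\star$ be any function with $\|f_\star\|_{L^2}\le1$. If a training procedure satisfies
\[
\E\|f-f_\star\|_{L^2}^2\le\|P_{>2^D}f_\star\|_{L^2}^2-\ep,
\]
then two independent runs have neuron overlap at least $c$ with probability at least $c$.
\end{enumerate}
\end{corollary}

Part (b) derives the recurrence of neurons across runs from test error and norm control alone. In the regime of \cite{MLHD23} such recurrence is impossible, since every neuron stays near its random initial value. Large norms are then unavoidable.

\begin{corollary}[Small updates need spikes]\label{cor:small}
Fix $s,D$ and let $d\to\infty$. Initialize a layered network whose widths are all of order $d$ with independent $\normal(0,1/\text{fan-in})$ weights and deterministic biases. Suppose that a procedure returns a network of the same architecture that satisfies Conditions~\ref{cond:act} and~\ref{cond:norm}, and
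\[
\max_{i\in I}\|h_i-h_i^{\rm init}\|_{L^2}\le\delta,\qquad\text{where }\delta\to0 .
\]
Then, for any targets with $\|f_\star\|_{L^2}\le1$,
\[
\E\|f-f_\star\|_{L^2}^2\ge\|P_{>2^D}f_\star\|_{L^2}^2-o(1).
\]
If $\delta=O(d^{-\gamma})$ with $0<\gamma\le1/2$, then $2^D$ can be replaced by \eqref{eq:degree}.
\end{corollary}

\subsection{Staircase Property}

We now determine how large the norms must be for a single-index target. Consider a layered network of depth $D$, a unit vector $u$, and an integer $m\ge0$. Define the \emph{norm product} and the \emph{selectivity} to $u$ by
\[
\Lambda=\|a\|\prod_{l=1}^D\|W_l\|,\qquad
\tau=\Bigl\|\max_{i\in I}|u^\top\nabla h_i(x)|\Bigr\|_{L^{q_\star}},\qquad q_\star=2^{D+1}(m+1).
\]
For $D=1$ we have $\tau=\|W_1u\|_\infty$. Let $P^u_{\le K}$ be the projection in $L^2$ onto polynomials of degree at most $K$ in $u^\top x$, with coefficients that are arbitrary functions of the orthogonal coordinates. Finally, let
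\[
K_D(m)=\max\Bigl\{k_1k_2\cdots k_D:\ k_l\in\{1,2,\dots\},\ \sum_{l=1}^D(k_l-1)\le m\Bigr\}.
\]

\begin{theorem}[Staircase at every depth]\label{thm:stair}
Assume Condition~\ref{cond:act}. There is $C$, depending only on $\sigma,D,m$, such that the following hold.
\begin{enumerate}
\item[(a)] Every layered network with $\tau\le1$ satisfies $\|f-P^u_{\le K_D(m)}f\|_{L^2}\le C\Lambda\tau^{m+1}$. Hence, for every $f_\star(x)=\sigma_\star(u^\top x)$ in $L^2$,
\[
\|f-f_\star\|_{L^2}\ge\|P_{>K_D(m)}f_\star\|_{L^2}-C\Lambda\tau^{m+1}.
\]
\item[(b)] If $\sigma$ is not affine, then for every $\ep\in(0,1]$ some layered network has $\tau\le C\ep$, $\Lambda\le C\ep^{-m}$ and $\|f-(u^\top x)^{K_D(m)}\|_{L^2}\le C\ep$.
\end{enumerate}
\end{theorem}

So the attainable degree is exactly $K_D(m)$ when $\tau^{-m}\ll\Lambda\ll\tau^{-m-1}$.

Consider the one-step network of \cite{MLHD23}, with $u$ the teacher direction. Up to an error $\tilde O(n^{-1/2})$ in operator norm, the gradient is a rank-one matrix of bounded norm whose left factor has entries $\tilde O(n^{-1/2})$; see \cite[Proposition 2]{Ba22} and \cite[Section 3]{MLHD23}. Hence $\Lambda=O(n^\alpha)$ and $\tau=\tilde O(n^{\alpha-1/2})$ in probability. Since $K_1(\ell-1)=\ell$, part (a) excludes degrees above $\ell$ when
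\[
\alpha+\ell\bigl(\alpha-\tfrac12\bigr)<0,\qquad\text{that is,}\qquad\alpha<\frac{\ell}{2\ell+2}.
\]
This is exactly the point at which \cite{MLHD23} find the next feature. No two-layer network with the same norm product and selectivity reaches that feature earlier, however it is trained. Depth does help: $K_D(m)=2^m$ for $D\ge m$, against $K_1(m)=m+1$.

\paragraph{Proof Idea.}
Along $u$, every pre-activation varies by $O(\tau)$, so we can Taylor expand each layer. Using the term of order $k_l$ in layer $l$ multiplies the degree by $k_l$ and costs a factor $\tau^{k_l-1}$. We measure one factor of each product in $\ell^2$ and the others in $\ell^\infty$, which avoids any dependence on width.

\section{Conclusion}

A feature that is reproduced across networks of fixed depth $D$ must be close to a polynomial of degree at most $2^D$, or be accompanied by large norms, or be accompanied by a shared neuron. We proved this without reference to any training algorithm, and identified the exact degree at each polynomial scale of overlap. We also showed that the staircase found after one gradient step is the depth-one case of a limit on all layered networks.

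\paragraph{Future Work.}
Our results assume Gaussian inputs and fixed depth. Beyond one hidden layer they need a smooth activation, and deep ReLU networks remain open. The proof of Theorem~\ref{thm:main} gives a very small $\rho_0$, and it would be interesting to remove the factor $\log N$ from \eqref{eq:quant} while keeping a polynomial rate. We also do not know the optimal power of $s$ in \eqref{eq:quant}, which would extend Theorem~\ref{thm:stair} to general targets.

{\small
\begin{thebibliography}{MLHD23}

\bibitem[BES+22]{Ba22} J.~Ba, M.~A. Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, and G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. In \emph{NeurIPS}, 2022.

\bibitem[BCN+25]{BCN25} J.~Barbier, F.~Camilli, M.-T. Nguyen, M.~Pastore, and R.~Skerk. Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation. Preprint, 2025.

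\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Com94]{Com94} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36, 1994.

\bibitem[CPD+24]{Cui24} H.~Cui, L.~Pesce, Y.~Dandi, F.~Krzakala, Y.~M. Lu, L.~Zdeborov\'a, and B.~Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980, 2024.

\bibitem[DLS22]{DLS22} A.~Damian, J.~D. Lee, and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. In \emph{COLT}, 2022.

\bibitem[DPC+24]{DPC24} Y.~Dandi, L.~Pesce, H.~Cui, F.~Krzakala, Y.~M. Lu, and B.~Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938, 2024.

\bibitem[DPZK25]{DPZK25} Y.~Dandi, L.~Pesce, L.~Zdeborov\'a, and F.~Krzakala. The computational advantage of depth: Learning high-dimensional hierarchical functions with gradient descent. arXiv:2502.13961, 2025.

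\bibitem[DL93]{DL93} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem[DGES23]{DGES23} A.~Dravid, Y.~Gandelsman, A.~A. Efros, and A.~Shocher. Rosetta neurons: Mining the common units in a model zoo. In \emph{ICCV}, 2023.

\bibitem[Fef94]{Fef94} C.~Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10, 1994.

\bibitem[FFKR21]{FFKR23} C.~Fiedler, M.~Fornasier, T.~Klock, and M.~Rauchensteiner. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150, 2021.

\bibitem[Gur+24]{Gur24} W.~Gurnee et al. Universal neurons in GPT2 language models. arXiv:2401.12181, 2024.

\bibitem[HL23]{HL23} H.~Hu and Y.~M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Transactions on Information Theory}, 69, 2023.

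\bibitem[LYC+16]{Li16} Y.~Li, J.~Yosinski, J.~Clune, H.~Lipson, and J.~Hopcroft. Convergent learning: Do different neural networks learn the same representations? In \emph{ICLR}, 2016.

\bibitem[MS12]{MS12} J.~A. Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{Journal of Functional Analysis}, 262, 2012.

\bibitem[MH26]{MH26} B.~Moniri and H.~Hassani. Feature learning in linear-width two-layer networks: Two vs.\ one step of gradient descent. arXiv:2605.17767, 2026.

\bibitem[MLHD23]{MLHD23} B.~Moniri, D.~Lee, H.~Hassani, and E.~Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. arXiv:2310.07891, 2023.

\bibitem[NP12]{NP12} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem[Pin99]{Pin99} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8, 1999.

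\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem[Sus92]{Sus92} H.~J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, 5, 1992.

\bibitem[Tia20]{Tia20} Y.~Tian. Student specialization in deep rectified networks with finite width and input dimension. In \emph{ICML}, 2020.

\bibitem[VB22]{VB22} V.~Vla\v{c}i\'c and H.~B\"olcskei. Neural network identifiability for a family of sigmoidal nonlinearities. \emph{Constructive Approximation}, 55, 2022.

\bibitem[YN26]{YN26} D.~Yamins and A.~Nayebi. Contravariance theory: Strong alignment for minimal solutions to hard tasks. arXiv:2607.08561, 2026.

\bibitem[YMS26]{YMS26} E.~Young, G.~Mont\'ufar, and R.~Sonthalia. One-step feature learning in two-layer networks: Polynomial features. arXiv:2612.15423, 2026.

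\bibitem[ZBG26]{ZBG26} S.~Zhou, J.~Barbier, and S.~Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779, 2026.

\end{thebibliography}
}

\appendix

\section{Basic Lemmas}

We use the following standard facts.

\begin{lemma}\label{lem:basic}
Let $F,\tilde F:\R^d\to\R$ be smooth, with bounded derivatives of every positive order.
\begin{enumerate}
\item[(a)] (Mehler's formula \cite{NP12}.) For $t\in[0,1]$ and $p\ge1$, the function $R(t)=\Cov(F(x),\tilde F(x_t))$ satisfies
\[
R(t)=\sum_{q\ge1}t^q\langle P_qF,P_q\tilde F\rangle_{L^2},\qquad
R^{(p)}(t)=\E\bigl\langle\nabla^pF(x),(\nabla^p\tilde F)(x_t)\bigr\rangle .
\]
\item[(b)] (Poincar\'e and Pisier inequalities \cite{Pis86}.) We have $\operatorname{Var}F\le\E\|\nabla F\|^2$. For $q\ge2$ and a universal $C$,
\[
\|F-\E F\|_{L^q}\le C\sqrt q\,\bigl\|\,\|\nabla F\|\,\bigr\|_{L^q}.
\]
Both hold for Lipschitz $F$. The second also holds for functions of one Gaussian variable with values in a normed space.
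\item[(c)] (Logarithmic Sobolev inequality and entropy duality \cite[Theorems 5.4 and 4.13]{BLM13}.) If $B$ is a Lipschitz function of a standard Gaussian vector with values in a Euclidean space, and $Y$ is bounded, then
\[
\E[\|B\|^2Y]\le2\,\E\|\nabla B\|_F^2+\E\|B\|^2\,\log\E e^{Y}.
\]
\item[(d)] (Landau--Kolmogorov inequality \cite[Chapter 2]{DL93}.) For $R\in C^q[0,1]$ and $0<p<q$,
\[
\|R^{(p)}\|_\infty\le C_q\|R\|_\infty^{1-p/q}\bigl(\|R\|_\infty+\|R^{(q)}\|_\infty\bigr)^{p/q}.
\]
\end{enumerate}
\end{lemma}

\section{Derivative Tensors of Two Networks}\label{app:trees}

Assume Conditions~\ref{cond:act} and~\ref{cond:norm}, and fix an integer $k\ge2$ and $t\in[0,1]$. We evaluate the first network at $x$ and the second at $x_t$. Everything is then a function of the standard Gaussian vector $\omega=(x,z)\in\R^{2d}$. The symbol $\nabla$ differentiates a network in its own input, and $\nabla_\omega$ differentiates in $\omega$. The word ``bounded'' and the letter $C$ refer to constants depending only on $k,D,\sigma,\tilde\sigma$. Each definition has a counterpart with tildes. We suppress permutations of tensor factors.

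\subsection{Tame operators}

Let $\cE=\R^I$, with basis $(e_i)$. Let $\Pi_l$ project onto the neurons of level at most $l$, so that $\Pi_0=0$. For $\nu\ge1$, let $\Sigma_\nu=\operatorname{diag}(\sigma^{(\nu)}(h_i))$, and let $\Delta_\nu:\cE\to\cE^{\otimes\nu}$ be the isometry $e_i\mapsto e_i^{\otimes\nu}$. For $I\times\tilde I$ matrices,
\begin{equation}\label{eq:had}
A\circ B=\Delta_2^\top(A\otimes B)\tilde\Delta_2 .
\end{equation}

A \emph{word} is an operator between finite-dimensional Euclidean spaces, formed by a bounded number of compositions and tensor products. Its ingredients are the $\Sigma_\nu,\tilde\Sigma_\nu$ with $\nu\le k+1$, and operators of norm at most $s$ that do not depend on $\omega$. An operator is \emph{tame} if it is a sum of boundedly many words. A vector is regarded as an operator with domain $\R$. Transposes, compositions and tensor products of tame operators are tame.

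Since $(W\Sigma_1)^D=0$, the operators
\[
J=(\Id-W\Sigma_1)^{-1}V,\qquad M=(\Id-W\Sigma_1)^{-1}W
\]
are tame. The rows of $J$ are the gradients $\nabla h_i$, and $M_{ji}=0$ unless $\lv(i)<\lv(j)$.

\begin{lemma}\label{lem:tame}
If $A$ is tame, then $\|A\|\le Cs^C$. If $B$ is a tame vector, then also $\|\nabla_\omega B\|_F\le Cs^C$.
\end{lemma}

\begin{proof}
The first claim is immediate. Applied to $J,\tilde J$, it gives $\|\nabla_\omega h_i\|,\|\nabla_\omega\tilde h_j\|\le Cs^C$. By the product rule, $\partial_{\omega_q}B$ is a bounded sum of terms $A((\partial_{\omega_q}\Sigma_\nu)\otimes\Id)w$ and their counterparts with $\tilde\Sigma_\nu$. Here $A$ and $w=\sum_ie_i\otimes w_i$ are tame and do not depend on $q$. Finally,
\[
\sum_{q=1}^{2d}\bigl\|((\partial_{\omega_q}\Sigma_\nu)\otimes\Id)w\bigr\|^2
=\sum_i\sigma^{(\nu+1)}(h_i)^2\,\|\nabla_\omega h_i\|^2\|w_i\|^2\le Cs^C.\qedhere
\]
\end{proof}

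\subsection{Expansion in pairs of trees}

For $p\ge2$, Fa\`a di Bruno's formula gives $\nabla^p\sigma(h_i)=\sigma'(h_i)\nabla^ph_i+Z_i^{(p)}$, where
\begin{equation}\label{eq:Z}
Z_i^{(p)}=\sum_{\pi}\sigma^{(|\pi|)}(h_i)\bigotimes_{B\in\pi}\nabla^{|B|}h_i .
\end{equation}
The sum is over partitions $\pi$ of $[p]$ with at least two blocks, and the factor for $B$ occupies the tensor slots in $B$. Substituting in \eqref{eq:net} and solving,
\begin{equation}\label{eq:rec}
\nabla^ph_j=\sum_iM_{ji}Z^{(p)}_i,\qquad\nabla^pf=\sum_ig_iZ_i^{(p)},\qquad g=(\Id+M^\top\Sigma_1)a .
\end{equation}

A \emph{tree} on a finite set $L$ is a family of non-empty subsets that contains $L$ and all singletons, and in which any two members are nested or disjoint. The singletons are its \emph{leaves}, and the other members are its \emph{nodes}. The children of a node are the maximal members properly contained in it, so each node has at least two children.

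For a tree $T$ on $L$, we define tame operators $\Psi_T,\Phi_T:\cE\to\cE^{\otimes L}$. If $|L|=1$, let $\Psi_T=\Id$. Otherwise let $T_1,\dots,T_\nu$ be the trees induced on the children of $L$, and put
\[
\Phi_T=(\Psi_{T_1}\otimes\dots\otimes\Psi_{T_\nu})\Delta_\nu\Sigma_\nu,\qquad\Psi_T=\Phi_TM^\top .
\]
Thus $\Phi_Te_i$ places neuron $i$ at the root, sums over the neurons at the other nodes, and records at each leaf the neuron of its parent. The recursion gives three properties.
\begin{enumerate}
\item[(T1)] If $T$ is obtained from a tree $S$ by replacing each leaf $B$ with a tree $T_B$, then $\Psi_T=(\bigotimes_B\Psi_{T_B})\Psi_S$. If $S$ has at least two leaves, then also $\Phi_T=(\bigotimes_B\Psi_{T_B})\Phi_S$.
\item[(T2)] If two leaves have the same parent, the range of $\Phi_T$ lies in that of $\Delta_2\otimes\Id$, where $\Delta_2$ maps into these two factors.
\item[(T3)] The range of $\Phi_T\Pi_l$ lies in $(\Pi_l\cE)^{\otimes L}$.
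\end{enumerate}
Iterating \eqref{eq:Z} and \eqref{eq:rec}, and summing over trees on $[p]$, we obtain
\begin{equation}\label{eq:tree}
\nabla^ph_i=\sum_T(J^\top)^{\otimes p}\Psi_Te_i\quad(p\ge1),\qquad
Z_i^{(p)}=\sum_T(J^\top)^{\otimes p}\Phi_Te_i\quad(p\ge2).
\end{equation}

For $p\le k$, define the tame $I\times\tilde I$ matrices
\[
\Gamma^{(p)}_{ij}=\langle\nabla^ph_i,\nabla^p\tilde h_j\rangle\quad(p\ge1),\qquad
G^{(p)}_{ij}=\langle Z_i^{(p)},\tilde Z_j^{(p)}\rangle\quad(p\ge2).
\]
For $p\ge2$ we have $\Gamma^{(p)}=MG^{(p)}\tilde M^\top$. Moreover,
\begin{equation}\label{eq:frob}
\|\Gamma^{(p)}\|_F\le Cs^C\sqrt{d_0}.
\end{equation}
Indeed, $\sum_i\|\nabla h_i\|^2=\|J\|_F^2\le Cs^C\rank V$. Also $\|Z_i^{(p)}\|\le Cs^C\sum_{1\le q<p}\|\nabla^qh_i\|$ by \eqref{eq:Z}. So \eqref{eq:rec} gives $\sum_i\|\nabla^ph_i\|^2\le Cs^C\rank V$ by induction on $p$. The map $e_j\mapsto\nabla^p\tilde h_j$ is tame, hence $\|\Gamma^{(p)}\|_F^2\le Cs^C\rank V$. Exchanging the networks completes the proof of \eqref{eq:frob}.

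\begin{lemma}[Resummation]\label{lem:resum}
For a partition $\pi$ of $[p]$, write $\Gamma^\pi=\bigotimes_{B\in\pi}\Gamma^{(|B|)}$.
\begin{enumerate}
\item[(a)] For $2\le p\le k$,
\[
G^{(p)}=\sum_{|\pi|\ge2}\ \sum_{S,\tilde S}\Phi_S^\top\,\Gamma^\pi\,\tilde\Phi_{\tilde S},
\]
where $S,\tilde S$ range over trees on the set $\pi$ whose only common node is the root.
\item[(b)] For $1\le p\le k$, the gradient of $\Gamma^{(p)}_{ij}$ in the input of the second network is
\[
\sum_{\pi}\ \sum_{S,\tilde S}\bigl(e_i^\top\Psi_S^\top\otimes\Id_{\R^d}\bigr)\bigl(\Gamma^\pi\otimes\tilde J^\top\bigr)\tilde\Psi_{\tilde S}e_j,
\]
where $S$ is a tree on $\pi$, $\tilde S$ is a tree on $\pi\cup\{0\}$, and they have no common node.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:tree}, $G^{(p)}$ is a sum over pairs $(T,\tilde T)$ of trees on $[p]$. The maximal members of $(T\cap\tilde T)\setminus\{[p]\}$ form a partition $\pi$ with at least two blocks. Every member of either tree is contained in a block or is a union of blocks. Contracting the blocks gives a pair $(S,\tilde S)$ as in the statement.

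Conversely, such a pair, together with arbitrary trees $T_B,\tilde T_B$ on each block, determines a unique $(T,\tilde T)$ with partition $\pi$. Apply (T1) and sum over $T_B,\tilde T_B$. By \eqref{eq:tree}, this gives the factor $\Gamma^{(|B|)}$ for each block.

(b) The gradient is the contraction of $\nabla^ph_i$ with $\nabla^{p+1}\tilde h_j$, with one free slot labeled $0$. It is a sum over trees $T$ on $[p]$ and $\tilde T$ on $[p]\cup\{0\}$. Let $\pi$ consist of the maximal members of $T\cap\tilde T$, where now $[p]$ is allowed, and argue as in (a).
\end{proof}

\subsection{Localized operators}

Let $\cD^{(p)}$ be the diagonal operator on $\cE\otimes\tilde\cE$ that multiplies $e_i\otimes e_j$ by $\Gamma^{(p)}_{ij}$. For an integer $n\ge0$, let $\cD_n^{(p)}$ be the same operator with the entries for $\lv(i)+\lv(j)>n$ set to zero. An operator is \emph{$n$-localized} if it is a sum of boundedly many terms
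\[
A\,(\cD_n^{(p)}\otimes\Id)\,B,\qquad p\le k,\quad A,B\text{ tame}.
\]
This property is preserved by composing or tensoring with a tame operator. It is also preserved by increasing $n$, since a coordinate projection can be absorbed into $B$. By Lemma~\ref{lem:tame}, an $n$-localized operator has norm at most $Cs^C\mu_n$, where
\[
\mu_n=\max\bigl\{|\Gamma^{(p)}_{ij}|:\ p\le k,\ \lv(i)+\lv(j)\le n\bigr\},\qquad\mu_0=\mu_1=0 .
\]

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:key}
Let $S$ be a tree on a set $\pi$ with $2\le|\pi|\le k$, and let $\tilde S$ be a tree on $\pi\cup\{0\}$. Suppose that no two-element set belongs to both. Let $Y_B=\Gamma^{(p_B)}$ with $p_B\le k$ for $B\in\pi$, and let $Y_0=\tilde J^\top$. Then
\begin{equation}\label{eq:key}
\bigl(\Pi_l\Phi_S^\top\otimes\Id_{\R^d}\bigr)\Bigl(\bigotimes_{B\in\pi\cup\{0\}}Y_B\Bigr)\tilde\Phi_{\tilde S}\tilde\Pi_{\tilde l}
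\end{equation}
is $(l+\tilde l)$-localized for all $l,\tilde l\ge0$. The same holds if $\tilde S$ is a tree on $\pi$, with $\Id_{\R^d}$ and $Y_0$ omitted.
\end{lemma}

\begin{proof}
\emph{Step 1: choosing two leaves and a branch.}
Take a minimal node $U$ of $S$, so that all its children are leaves. Among the elements of $U$, choose $\alpha$ whose parent $\tilde U$ in $\tilde S$ has the fewest elements. We claim that there are $\beta\in U\setminus\{\alpha\}$ and a child $Q$ of $\tilde U$ that contains neither $\alpha$ nor $\beta$.

If $\tilde U$ has at least three children, any $\beta$ works. Otherwise its children are $\{\alpha\}$ and a set $Q$, and the claim can fail only if $U\setminus\{\alpha\}\subseteq Q$. Suppose that this inclusion holds. If $|Q|\ge2$, an element of $U\setminus\{\alpha\}$ has its parent inside $Q$, contradicting the choice of $\alpha$. If $|Q|=1$, then $U=\tilde U$ is a common two-element set, which is excluded. This proves the claim.

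\emph{Step 2: factoring the operator.}
The leaves $\alpha,\beta$ have the same parent in $S$. By (T2),
\[
\Phi_S\Pi_l\otimes\Id_{\R^d}=(\Delta_2\otimes\Id)X,
\]
where $\Delta_2$ maps into the factors $\alpha,\beta$. The operator $X$ is obtained by applying $\Delta_2^\top\otimes\Id$ to the left side, so it is tame.

Let $\tilde S/Q$ be the tree in which $Q$ is contracted to a leaf. The leaves $\alpha,Q$ have the same parent in this tree. So, likewise,
\[
\tilde\Phi_{\tilde S/Q}\tilde\Pi_{\tilde l}=(\tilde\Delta_2\otimes\Id)\tilde X
\]
with $\tilde X$ tame, where $\tilde\Delta_2$ maps into the factors $\alpha,Q$.

Let $\tilde S|Q$ be the tree induced on $Q$, and put $\Omega=(\bigotimes_{B\in Q}Y_B)\tilde\Psi_{\tilde S|Q}$. Let $Y_{\rm rest}$ be the tensor product of the $Y_B$ over the leaves outside $\{\alpha,\beta\}\cup Q$. Both operators are tame. By (T1), the operator \eqref{eq:key} equals
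\[
X^\top(\Theta\otimes Y_{\rm rest})\tilde X .
\]
Here $\Theta$ acts on two copies of $\tilde\cE$, namely the one shared by $\alpha,Q$ and the one for $\beta$, as follows:
\begin{align*}
\Theta(e_j\otimes w)&=\Delta_2^\top(Y_\alpha e_j\otimes Y_\beta w)\otimes\Omega e_j\\
&=\sum_i\Gamma^{(p_\alpha)}_{ij}(Y_\beta w)_i\,e_i\otimes\Omega e_j
=(\Id\otimes\Omega)\,\cD^{(p_\alpha)}\,(Y_\beta w\otimes e_j).
\end{align*}
By (T3), only $\lv(j)\le\tilde l$ occurs in the range of $\tilde X$, and $X^\top$ annihilates the terms with $\lv(i)>l$. We may therefore replace $\cD^{(p_\alpha)}$ by $\cD^{(p_\alpha)}_{l+\tilde l}$. The argument without the leaf $0$ is identical.
\end{proof}

\begin{lemma}\label{lem:conseq}
Let $p\le k$.
\begin{enumerate}
\item[(a)] If $\lv(i)+\lv(j)\le n$, the vector $\nabla_\omega\Gamma^{(p)}_{ij}$ is $(n-1)$-localized.
\item[(b)] If $r\ge0$ and $p>2^r$, then $G^{(p)}=L+F$, where $L$ is $2D$-localized,
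\[
\Pi_rF=0,\qquad\text{and}\qquad\|F\|_F\le Cs^C\sqrt{d_0}\,\mu_{2D}^{r+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gradient in $\omega$ is the sum of fixed isometric images of the gradients in the two inputs. By symmetry it suffices to treat the expression in Lemma~\ref{lem:resum}(b). Its term with $|\pi|=1$ is
\[
(e_i^\top\otimes\tilde J^\top)\,\cD^{(p)}\,(e_i\otimes\tilde\Sigma_2\tilde M^\top e_j).
\]
The vector $\tilde M^\top e_j$ is supported on levels below $\lv(j)$, so this term is $(n-1)$-localized. If $|\pi|\ge2$, then $\Psi_Se_i=\Phi_S\Pi_{\lv(i)-1}M^\top e_i$, and similarly for $\tilde\Psi_{\tilde S}e_j$. The two trees have no common node, so Lemma~\ref{lem:key} applies.

(b) In Lemma~\ref{lem:resum}(a), the trees with $|\pi|\ge3$ have no common two-element set. These terms are $2D$-localized by Lemma~\ref{lem:key}. Each remaining term has the form
\begin{equation}\label{eq:binary}
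\Sigma_2\bigl(\Gamma^{(p_1)}\circ\Gamma^{(p_2)}\bigr)\tilde\Sigma_2,\qquad p_1+p_2=p,\quad p_1\ge p_2\ge1 .
\end{equation}
We use induction on $r$. For $r=0$, let $F$ be the sum of these terms. The bound follows from \eqref{eq:frob} and $\|A\circ\Gamma^{(p_2)}\|_F\le\mu_{2D}\|A\|_F$, and $\Pi_0=0$.

For $r\ge1$ we have $p_1>2^{r-1}$. Hence $\Gamma^{(p_1)}=M(L'+F')\tilde M^\top$, with $L',F'$ given by the statement for $r-1$. By \eqref{eq:had}, the contribution of $L'$ to \eqref{eq:binary} is $2D$-localized. The contribution of $F'$ has Frobenius norm at most $Cs^C\mu_{2D}\|F'\|_F$. Its rows of level at most $r$ vanish, because $\Pi_rMF'=\Pi_rM\Pi_{r-1}F'=0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:quant}}

Take $k=2^r+1$ in Appendix~\ref{app:trees}. Both quantities in \eqref{eq:def} are symmetric in the two networks. So if one network has depth at most $r$, we may take it to be the first. In that case $\Pi_r=\Id$, and $F=0$ in Lemma~\ref{lem:conseq}(b).

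Apply Lemma~\ref{lem:basic}(a) to $f,\tilde f$. Up to sign, $\cA_{2^r}$ is the remainder at $t=1$ after the Taylor polynomial of $R$ at $0$ of degree $k-1$. By \eqref{eq:rec},
\begin{equation}\label{eq:taylor}
\cA_{2^r}\le\sup_{t\in[0,1]}\E\bigl|g^\top G^{(k)}\tilde g\bigr|,
\end{equation}
and the vectors $g,\tilde g$ are tame.

Next let $R_{ij}(t)=\Cov(h_i(x),\tilde h_j(x_t))$. Then $|R_{ij}|\le\rho$ and $R_{ij}^{(p)}(t)=\E\Gamma_{ij}^{(p)}$. Choose an integer $q$ with $1-k/q\ge\theta$. Lemma~\ref{lem:tame} and \eqref{eq:tree}, used with $q$ in place of $k$, bound the first $q$ derivatives of $R_{ij}$ by $Cs^C$. Since $R_{ij}(0)=0$, also $\rho\le Cs^C$. Lemma~\ref{lem:basic}(d) now gives
\begin{equation}\label{eq:mean}
|\E\Gamma^{(p)}_{ij}|\le Cs^C\rho^\theta\qquad\text{for all }p\le k\text{ and all }i,j,t,
\end{equation}
where $C$ may depend on $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
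Let $q=\max\{2,r+1,\log N\}$. If $\lv(i)+\lv(j)\le n$, then $\|\nabla_\omega\Gamma_{ij}^{(p)}\|\le Cs^C\mu_{n-1}$ by Lemma~\ref{lem:conseq}(a). The maximum defining $\mu_n$ has at most $kN^2$ terms, and $(kN^2)^{1/q}\le C$. By \eqref{eq:mean} and Lemma~\ref{lem:basic}(b),
\[
\|\mu_n\|_{L^q}\le Cs^C\bigl(\rho^\theta+\sqrt q\,\|\mu_{n-1}\|_{L^q}\bigr).
\]
Starting from $\mu_1=0$, we obtain $\|\mu_{2D}\|_{L^q}\le C(s\log N)^C\rho^\theta$. Lemma~\ref{lem:conseq}(b) gives
\[
|g^\top G^{(k)}\tilde g|\le Cs^C\bigl(\mu_{2D}+\sqrt{d_0}\,\mu_{2D}^{r+1}\bigr),
\]
without the second term when $F=0$. Take expectations and use \eqref{eq:taylor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants may now depend on $s$. Let
\[
\delta_n=\sup_t\ \max\bigl\{\E|\Gamma^{(p)}_{ij}|:\ p\le k,\ \lv(i)+\lv(j)\le n\bigr\},\qquad\delta_1=0 .
\]
Here the maximum is outside the expectation. Put $\chi(\delta)=(\log(2+1/\delta))^{-1/2}$ and $\chi(0)=0$. We claim that every $n$-localized vector $y$ satisfies
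\begin{equation}\label{eq:lsi}
\E\|y\|^2\le C\chi(\delta_n)^2 .
\end{equation}

Write $\delta=\delta_n$. Since $\|y\|\le C$, and $y=0$ if $\delta=0$, we may assume $0<\delta<1/2$. It suffices to treat one term $y=A(\cD_n^{(p)}\otimes\Id)B$. Write the tame vector $B$ as $\sum_{i,j}e_i\otimes e_j\otimes B_{ij}$. By Lemma~\ref{lem:tame},
\[
\sum_{i,j}\bigl(\|B_{ij}\|^2+\|\nabla_\omega B_{ij}\|_F^2\bigr)\le C .
\]
For $\lv(i)+\lv(j)\le n$, the event $\Xi_{ij}=\{|\Gamma_{ij}^{(p)}|>\sqrt\delta\}$ has probability at most $\sqrt\delta$. Let $\lambda=\log(1/\sqrt\delta)$, so that $\E\exp(\lambda\mathbf 1_{\Xi_{ij}})\le2$. Lemma~\ref{lem:basic}(c) gives
\[
\lambda\,\E\bigl[\|B_{ij}\|^2\mathbf 1_{\Xi_{ij}}\bigr]\le2\,\E\|\nabla_\omega B_{ij}\|_F^2+(\log2)\,\E\|B_{ij}\|^2 .
\]
Summing over these pairs and using $|\Gamma_{ij}^{(p)}|\le C$, we find
\[
\E\|y\|^2\le C\sum_{\lv(i)+\lv(j)\le n}\E\bigl[(\Gamma^{(p)}_{ij})^2\|B_{ij}\|^2\bigr]\le C\delta+C/\lambda,
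\]
which proves \eqref{eq:lsi}.

Now combine \eqref{eq:mean} for $\theta=1/2$, the Poincar\'e inequality, Lemma~\ref{lem:conseq}(a) and \eqref{eq:lsi}. This gives
\[
\delta_n\le C\sqrt\rho+C\chi(\delta_{n-1}),\qquad2\le n\le2D .
\]
The scalar $g^\top G^{(k)}\tilde g$ is $2D$-localized, because $F=0$. So \eqref{eq:taylor} and \eqref{eq:lsi} give $\cA_{2^r}\le C\chi(\delta_{2D})$. The function $\chi$ is increasing and continuous at zero. Hence $\cA_{2^r}$ is bounded by a function of $\rho$ that tends to zero with $\rho$ and depends only on $s,D,\sigma,\tilde\sigma$. This proves the theorem.
\end{proof}

It remains to justify the restriction to $t\in[t_0,1]$ mentioned after Theorem~\ref{thm:main}. By Lemma~\ref{lem:basic}(a,b), each $R_{ij}$ extends to an analytic function on the unit disc, bounded by $C$. If a sequence of such functions tends to zero on $[t_0,1]$, then by Vitali's theorem it tends to zero uniformly on $[0,t_0]$. So the restricted overlap cannot tend to zero unless $\rho$ does.

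\section{Proof of Theorem~\ref{thm:sharp}}

Constants in this section do not depend on $m$.

\paragraph{The common polynomial.}
Index the input coordinates by the leaves of the complete $m$-ary tree of height $r$. For a leaf $v$, let $g_v=x_v$. For any other vertex, with set of children ${\rm ch}(v)$, let
\[
g_v=m^{-1/2}\sum_{w\in{\rm ch}(v)}\bigl(g_w^2-\E g_w^2\bigr).
\]
At height $l$ this polynomial has degree $2^l$. We claim that $\|P_{2^l}g_v\|_{L^2}\ge1$.

If the leading homogeneous part of a polynomial is $\sum_\alpha c_\alpha x^\alpha$, its top Hermite component has squared norm $\sum_\alpha\alpha!\,c_\alpha^2$. Here all $c_\alpha$ are non-negative, so
\[
\sum_\gamma\gamma!\Bigl(\sum_{\alpha+\beta=\gamma}c_\alpha c_\beta\Bigr)^2\ge\Bigl(\sum_\alpha\alpha!\,c_\alpha^2\Bigr)^2 .
\]
Thus squaring preserves the lower bound $1$. Different children use disjoint variables, and the claim follows by induction.

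\paragraph{The networks.}
Choose $b$ with $\sigma''(b)\ne0$. For $\delta\in(0,1]$, let
\[
\psi_\delta(y)=\frac{\sigma(b+\delta y)+\sigma(b-\delta y)-2\sigma(b)}{\delta^2\sigma''(b)} .
\]
This function is Lipschitz, and $|\psi_\delta'(y)-2y|\le C\delta y^2$. Given an orthogonal $m\times m$ matrix $O$ and numbers $\delta_1,\dots,\delta_r$, put $\xi_v=x_v$ at the leaves. At height $l\ge1$, put
\[
y_v=O(\xi_w)_{w\in{\rm ch}(v)},\qquad
\xi_v=m^{-1/2}\sum_{i=1}^m\bigl(\psi_{\delta_l}(y_{v,i})-\E\psi_{\delta_l}(y_{v,i})\bigr).
\]
Up to an additive constant, $\xi_{\rm root}$ is the output of a layered network with pre-activations $b\pm\delta_ly_{v,i}$ at level $l$. It has $2(m^r+\dots+m)\le4d$ neurons. The linear part of the map from the activations of level $l$ to the $\xi_v$ has norm $\sqrt2/(\delta_l^2|\sigma''(b)|)$. That of the map from the $\xi_v$ to the next pre-activations has norm $\sqrt2\delta_{l+1}$. So all weight norms and Lipschitz constants are bounded in terms of $\delta_1,\dots,\delta_r$.

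The first network uses $O=I_m$. The second uses the $m\times m$ Kronecker power $H$ of $\frac12\mathbf1_4\mathbf1_4^\top-I_4$. This matrix is orthogonal, its entries are $\pm m^{-1/2}$, and its row sums equal one.

\paragraph{Agreement.}
We show by induction on $l$ that, for all $q\ge2$ and $\ep>0$, one can choose $\delta_1,\dots,\delta_l$ so that $\|\xi_v-g_v\|_{L^q}\le\ep$ at height $l$, for all $m$ and $O$.

Independent centered variables satisfy the Marcinkiewicz--Zygmund bound
\[
\Bigl\|m^{-1/2}\sum_{w=1}^mY_w\Bigr\|_{L^q}\le C_q\max_w\|Y_w\|_{L^q}.
\]
In particular, all moments of the $g_v$ are bounded. Let $\hat\xi_v=m^{-1/2}\sum_{w\in{\rm ch}(v)}(\xi_w^2-\E\xi_w^2)$. The same bound gives
\[
\|\hat\xi_v-g_v\|_{L^q}\le C_q\max_w\|\xi_w-g_w\|_{L^{2q}}\|\xi_w+g_w\|_{L^{2q}}.
\]
By induction, we can fix $\delta_1,\dots,\delta_{l-1}$ so that this is at most $\ep/2$.

Since $O$ is orthogonal, $\xi_v-\hat\xi_v$ is the centered version of $m^{-1/2}\sum_i(\psi_{\delta_l}(y_{v,i})-y_{v,i}^2)$. The vector $y_v$ is centered, and its Lipschitz constant is now bounded by a fixed number. Hence its coordinates have bounded moments, and
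\[
\|\nabla(\xi_v-\hat\xi_v)\|\le C\delta_l\Bigl(m^{-1}\sum_iy_{v,i}^4\Bigr)^{1/2}.
\]
Lemma~\ref{lem:basic}(b) gives $\|\xi_v-\hat\xi_v\|_{L^q}\le C\delta_l$, with $C$ independent of $\delta_l$. Taking $\delta_l$ small completes the induction.

Apply this at the root with $q=2$ and $\ep=1/4$. For $0\le K<2^r$, the number $\beta=\|P_{>K}g_{\rm root}\|_{L^2}$ is at least one. Therefore $\cA_K\ge\beta^2-\beta/2-1/16\ge1/4$.

\paragraph{Overlap.}
Up to a constant and a factor of modulus at most one, a pre-activation of the first network is some $\xi_v$. A pre-activation of the second is $\sum_{w\in{\rm ch}(v')}H_{iw}\tilde\xi_w$ for some $v'$ and $i$. Put $c_w=\Cov(\xi_v(x),\tilde\xi_w(x_t))$ for $w\in{\rm ch}(v')$. The variables $\tilde\xi_w(x_t)$ are independent and have bounded variance, so $\sum_wc_w^2\le C$ by Bessel's inequality.

Suppose first that $v$ equals $v'$ or is an ancestor of it. Then $\xi_v$ is invariant under permutations of the subtrees below the children of $v'$, so the $c_w$ are all equal. Each is therefore at most $Cm^{-1/2}$ in modulus, and $\sum_wH_{iw}c_w$ equals their common value.

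Otherwise, $\xi_v$ shares input coordinates with at most one $\tilde\xi_w$. At most one $c_w$ is non-zero, and again $|\sum_wH_{iw}c_w|\le Cm^{-1/2}$. Thus $\rho\le Cm^{-1/2}=Cd^{-1/(2r)}$. \qed

\section{Proofs of Proposition~\ref{prop:two} and the Corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Discard zero rows, which give constant neurons. Let $v_i,\tilde v_j$ be the rows, and $u_i,\tilde u_j$ their normalizations. By the Poincar\'e inequality, $\sigma(h_i)$ has variance at most $\|v_i\|^2$. Expand the activations in Hermite polynomials of $u_i^\top x$ and $\tilde u_j^\top x$. The normalized polynomials of degree $q$ have inner product $(u_i^\top\tilde u_j)^q$, so
\[
\bigl|\langle P_{>K}\sigma(h_i),P_{>K}\tilde\sigma(\tilde h_j)\rangle_{L^2}\bigr|
\le\|v_i\|\|\tilde v_j\|\,|u_i^\top\tilde u_j|^{K+1}
\le\kappa^{K-1}|u_i^\top\tilde v_j|\,|v_i^\top\tilde u_j| .
\]
Multiply by $|a_i\tilde a_j|$ and sum. By the Cauchy--Schwarz inequality,
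\[
\cA_K\le\kappa^{K-1}\Bigl(\sum_ia_i^2\|\tilde Vu_i\|^2\Bigr)^{1/2}\Bigl(\sum_j\tilde a_j^2\|V\tilde u_j\|^2\Bigr)^{1/2},
\]
which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
For any $K$,
\[
\|f-f_\star\|_{L^2}^2\ge\|P_{>K}f_\star\|_{L^2}^2-2\langle P_{>K}f,P_{>K}f_\star\rangle_{L^2}.
\]
In (a), this gives $\cA_{2^r}\ge\ep/2$ for the student and teacher, and Theorem~\ref{thm:main} applies.

For independent runs $f,\tilde f$, we have $\|\E P_{>K}f\|_{L^2}^2=\E\langle P_{>K}f,P_{>K}\tilde f\rangle_{L^2}\le\E\cA_K$, where expectations are over the runs. If $\|f_\star\|_{L^2}\le1$, it follows that
\begin{equation}\label{eq:runs}
\E\|f-f_\star\|_{L^2}^2\ge\|P_{>K}f_\star\|_{L^2}^2-2(\E\cA_K)^{1/2}.
\end{equation}
In (b), therefore, $\E\cA_{2^D}\ge\ep^2/4$. The Poincar\'e inequality gives $\cA_{2^D}\le C$. So $\cA_{2^D}\ge\ep^2/8$ with probability at least $\ep^2/(8C)$, and Theorem~\ref{thm:main} applies on this event.
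\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Take two independent runs. Consider neuron $i$ of the first, with initial weight vector $w$, and let $\varphi$ be the input to its layer at initialization. For a neuron $j$ of the second, trained network,
\[
\Cov(h_i^{\rm init}(x),\tilde h_j(x_t))=w^\top c(t),\qquad c(t)=\Cov(\varphi(x),\tilde h_j(x_t)).
\]
The curve $c$ is independent of $w$, and $c(0)=0$. By Lemma~\ref{lem:basic}(a), $\|c'(t)\|\le C\operatorname{Lip}(\varphi)$. This Lipschitz constant has bounded moments, since the norms of the initial Gaussian matrices do.

For each fixed $q$, Minkowski's inequality now shows that
\[
\sup_t|w^\top c(t)|\le\int_0^1|w^\top c'(t)|\,dt
\]
has $q$-th moment at most $C_qd^{-q/2}$. Training changes each covariance by at most $C\delta$. A union bound over the $O(d^2)$ pairs gives, for every $\ep>0$,
\[
\rho\le C\delta+d^{-1/2+\ep}\qquad\text{with probability }1-o(1).
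\]
If $\delta\to0$, Theorem~\ref{thm:main} gives $\cA_{2^D}\to0$ in probability. If $\delta=O(d^{-\gamma})$, let $r=\lfloor1/(2\gamma)\rfloor$, so that $\gamma(r+1)>1/2$. Theorem~\ref{thm:quant}, with $\ep$ small and $\theta$ close to one, gives $\cA_{2^r}\to0$ in probability. These variables are bounded, so \eqref{eq:runs} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:stair}}

\paragraph{Part (a).}
Write $y=u^\top x$ and $Q_K=P^u_{\le K}$, applied coordinatewise to vector-valued functions. For such a function $F$, let $\|F\|_{q,2}$ and $\|F\|_{q,\infty}$ be the $L^q$ norms of its $\ell^2$ and $\ell^\infty$ norms. The operator $Q_K$ integrates in $y$ against a polynomial kernel. By H\"older's inequality, it is bounded in both norms for $q\ge2$, with a constant depending only on $K,q$.

Let $S_l=\prod_{j\le l}\|W_j\|$, $q_l=2^{D+1-l}$ and $K_0(i)=1$. We prove by induction on $l$ that
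\begin{equation}\label{eq:ind}
\|(\Id-Q_{K_l(i)})\varphi^l\|_{q_l,2}\le CS_l\tau^{i+1}\qquad\text{for all }0\le i\le m .
\end{equation}
For $l=0$ the left side vanishes.

Let $l\ge1$, fix $i$, and put $h=h^l$ and $\zeta=h-Q_0h$. Lemma~\ref{lem:basic}(b), applied in the variable $y$, gives
\[
\|\zeta\|_{q_{l-1},2}\le CS_l,\qquad\|\zeta\|_{q_\star,\infty}\le C\tau .
\]
Set $n_{-1}=0$ and $n_j=K_{l-1}(j)$ for $j\ge0$. Decompose $\zeta=\zeta_0+\dots+\zeta_{i+1}$, where
\[
\zeta_j=(Q_{n_j}-Q_{n_{j-1}})h\quad(0\le j\le i),\qquad\zeta_{i+1}=(\Id-Q_{n_i})h .
\]
Each $\zeta_j$ is the image of $\zeta$ under a bounded operator. For $j\ge1$, it is also the image of $W_l(\Id-Q_{n_{j-1}})\varphi^{l-1}$ under a bounded operator. With the induction hypothesis, this gives
\[
\|\zeta_j\|_{q_\star,\infty}\le C\tau,\qquad\|\zeta_j\|_{q_{l-1},2}\le CS_l\tau^j .
\]

Taylor's formula gives
\[
\varphi^l=\sum_{\nu=0}^{i+1}\frac1{\nu!}\,\sigma^{(\nu)}(Q_0h)\circ\zeta^{\circ\nu}+\mathcal R,\qquad
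|\mathcal R|\le C|\zeta|^{\circ(i+2)}\ \text{entrywise}.
\]
The coefficients $\sigma^{(\nu)}(Q_0h)$ do not depend on $y$, and they are bounded for $\nu\ge1$. Since $q_{l-1}=2q_l$ and $2q_l(m+1)\le q_\star$, H\"older's inequality gives $\|\mathcal R\|_{q_l,2}\le CS_l\tau^{i+1}$.

For $\nu\ge1$, expand $\zeta^{\circ\nu}$ into products $\zeta_{j_1}\circ\dots\circ\zeta_{j_\nu}$, and let $j$ be the largest index in a product. Measuring that factor in $\ell^2$ and the others in $\ell^\infty$, we get
\[
\|\zeta_{j_1}\circ\dots\circ\zeta_{j_\nu}\|_{q_l,2}\le CS_l\tau^{j+\nu-1}.
\]
If $j+\nu-1\ge i+1$, this is at most $CS_l\tau^{i+1}$. Otherwise, the product is a polynomial in $y$ of degree at most $\nu K_{l-1}(j)\le K_l(i)$, and $\Id-Q_{K_l(i)}$ annihilates the corresponding term. It also annihilates the term $\nu=0$. This proves \eqref{eq:ind}.

Take $l=D$ and $i=m$, and multiply by $a^\top$, to get the first claim. For the second, apply $\Id-Q_{K_D(m)}$ to $f-f_\star$ and note that $(\Id-Q_K)f_\star=P_{>K}f_\star$.

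\paragraph{Part (b).}
Since $\sigma'$ is bounded and not constant, $\sigma$ is not a polynomial. So for each $k\ge1$ there is $b_k$ with $\sigma^{(k)}(b_k)\ne0$. Define
\[
\psi_k(y)=\frac{\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(b_k+j\ep y)}{\ep^k\sigma^{(k)}(b_k)}
=y^k\int_{[0,1]^k}\frac{\sigma^{(k)}\bigl(b_k+\ep y(t_1+\dots+t_k)\bigr)}{\sigma^{(k)}(b_k)}\,dt .
\]
Uniformly in $\ep\in(0,1]$,
\[
|\psi_k(y)-y^k|\le C\ep|y|^{k+1},\qquad|\psi_k(y)|+|\psi_k'(y)|\le C(1+|y|)^k .
\]

Let $k_1,\dots,k_D$ attain $K_D(m)$. Put $y_0=u^\top x$, $y_l=\psi_{k_l}(y_{l-1})$ and $f=y_D$. This is a layered network with pre-activations $b_{k_l}+j\ep y_{l-1}$, $0\le j\le k_l$, at level $l$. By the bounds above, both $|f-y_0^{K_D(m)}|$ and $\max_i|u^\top\nabla h_i|$ are at most $C\ep(1+|y_0|)^C$. This gives the claims about the error and about $\tau$.

Finally, $\|W_1\|\le C\ep$, $\|W_{l+1}\|\le C\ep^{1-k_l}$ and $\|a\|\le C\ep^{-k_D}$. Hence $\Lambda\le C\ep^{-\sum_l(k_l-1)}\le C\ep^{-m}$. \qed

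\end{document}
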